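# Adaptive Stabilization of Switched Systems Can Require Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that an adaptive control problem can be solvable with one bit of logic and unsolvable by differential equations. Two smooth switched plants are constructed. Each has two modes, one bounded input, one unknown scalar parameter in a known interval, and a measured state and mode. The first is affine in the parameter and has a disturbance with an arbitrarily small positive bound. The second has no disturbance and is nonlinearly parameterized. If the parameter is known, a smooth feedback yields a common strict Lyapunov function. If it is unknown, a controller with one hysteresis relay yields uniform global asymptotic stability under arbitrary switching. In contrast, every controller described by a finite-dimensional differential equation or convex-valued upper semicontinuous inclusion fails for almost every parameter value: some initial state, switching signal, and disturbance produce a solution that is unbounded or ceases to exist. The controller may be of any order, time-varying, and discontinuous in the sense of Filippov. For the first plant, no dwell time prevents the failure.

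## I. Introduction

The subject of this paper is the reach of adaptive controllers that have no discrete memory. Kamalapurkar, Rosenfeld, Parikh, Teel, and Dixon [1] extend the LaSalle–Yoshizawa theorem to nonsmooth switched systems. They apply it to fully actuated plants with linear parameters, measured switching, and bounded disturbances. Their controllers may be discontinuous and may switch as a function of the state, but the closed loop is always a convex-valued differential inclusion. Supervisory controllers [2], [3] instead store a discrete state, which is updated through hysteresis or a dwell time. It is natural to ask whether, for more general plants, the first kind of controller can always replace the second.

The advantages of logic are explained in [3] by comparison with existing tuning methods. Such comparisons do not rule out other continuous designs, and apparent limits of continuous adaptation have been overcome before. Nussbaum [4] handled an unknown control direction with a smooth controller. Mårtensson [5] showed that, for linear plants, the order of a stabilizing regulator is enough prior information. For linearly parameterized nonlinear plants without disturbances, an event-triggered scheme is developed in [6] and a continuous scheme is proposed in [7]. The latter paper also raises the question of how adaptive stabilizability relates to stabilizability for each parameter value.

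The available impossibility results concern different questions. Growth limits for discrete-time adaptive control [8], [9] apply to all feedback laws, including those with logic. Topological obstructions to continuous and Filippov feedback [10]–[12] can be removed by hysteresis [13], but they are already present when the plant is known.

This paper separates the two kinds of adaptive control for plants that are smoothly stabilizable once the parameter is known. For each of two explicit two-mode plants with a bounded input, one relay stabilizes every parameter value. Any finite-dimensional controller without logic guarantees global boundedness for at most a null set of parameter values. One plant is linearly parameterized and has a small disturbance, and the other is nonlinearly parameterized and has none. In particular, outside a null set of parameters, no adaptive law for these plants can be certified by the global theorem of [1]. The author is not aware of an earlier separation of this kind.

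Two ideas are borrowed. The first is that a continuous device cannot always make a discrete decision in bounded time [14], [15], a phenomenon known in phase-locked loops as hang-up [16]. The second is the selection of a turning direction by hysteresis [13]. The new step is to show that the choice of a switching time forces a hang-up unless the controller already knows the parameter accurately. The hang-up then raises the required accuracy beyond what has been revealed, so the process can be repeated indefinitely.

Section II fixes notation, Section III defines the controllers, and Section IV introduces the plants. Sections V–VII develop the main result. Section VIII comments on its scope, and Section IX concludes. A lemma on solution sets is proved in the appendix.

## II. Notation

The plane $\mathbb R^2$ is identified with $\mathbb C$, and $i$ is the imaginary unit. Concatenation of vectors is written $[a;b]$, and $\mu^*$ denotes Lebesgue outer measure on $\mathbb R$. A solution is *maximal* if it cannot be extended, and *complete* if it is defined on $\mathbb R_{\ge0}$.

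Two smooth nondecreasing functions are fixed. The step $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The saturation $s:\mathbb R\to[-1,1]$ is odd, with $s(a)=a$ for $|a|\le1/2$ and $s(a)=1$ for $a\ge1$. No attempt is made to optimize numerical constants.

## III. Switched plants and logic-free controllers

Consider a plant of the form

$$\dot x=f_\sigma(x,\theta,d)+Bu,\qquad \sigma\in\{0,1\},\quad |u|\le1000,\quad |d|\le\delta, \tag{1}$$

where $x\in\mathbb R^n$ and the constant $\theta\in\Theta:=[0,1/20]$ is unknown. The state $x$ and the mode $\sigma$ are measured, and the disturbance $d$ is not.

In the positive results, *arbitrary switching* refers to all solutions of

$$\dot x\in\operatorname{co}\{f_\sigma(x,\theta,d)\mid\sigma\in\{0,1\},\ |d|\le\delta\}+Bu. \tag{2}$$

By [1, Proposition 1], these include the Filippov and Krasovskii solutions generated by any state-dependent switching law. The negative result uses only time-dependent signals with finitely many switches on bounded intervals.

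**Definition 1.** A *logic-free controller* consists of an integer $\nu\ge0$, an open set $\mathcal O\subseteq\mathbb R^n\times\mathbb R^\nu$, and maps

$$C_0,C_1:\mathcal O\times\mathbb R_{\ge0}\rightrightarrows[-1000,1000]\times\mathbb R^\nu$$

that do not depend on $\theta$. The maps have nonempty compact convex values and are bounded on compact sets. They are upper semicontinuous in $X:=[x;\zeta]$ for each $t$, and have a measurable selection in $t$ for each $X$. The controller acts through

$$[u;\dot\zeta]\in C_{\sigma(t)}(x,\zeta,t).$$

△

The class contains every continuous time-varying dynamic feedback that respects the input bound. It also contains the Filippov and Krasovskii regularizations of measurable, locally bounded feedbacks [17, §7]. Since $\mathcal O$ need only be open, gains that are singular on its boundary are allowed.

Two published results are used.

**Fact 1** [18, Chapter 7]. Consider a hybrid system with closed flow and jump sets, an upper semicontinuous flow map with nonempty compact convex values, and a continuous jump map. Suppose that a compact set is stable and that all maximal solutions are complete and converge to it. Then the distance to the set satisfies a global $\mathcal{KL}$ estimate. Moreover, there is a smooth function $V$, bounded above and below by $\mathcal K_\infty$ functions of this distance, whose derivative along the flow map is at most $-V$ on the flow set.

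**Fact 2** [19]. Let $G:\mathbb R^N\times[t_1,t_2]\rightrightarrows\mathbb R^N$ be bounded, with nonempty compact convex values. Suppose that $G$ is upper semicontinuous in $X$ for each $t$ and has a measurable selection in $t$ for each $X$. Then uniform limits of solutions of $\dot X\in G(X,t)$ are solutions. The solutions from a given initial point form a nonempty, compact, and connected set in the uniform norm.

## IV. Two plants

Both plants have the states $r,\omega,\xi\in\mathbb R$ and $z\in\mathbb C$. Define the real quantities $y$, $h$, and $m$ by

$$y+ih:=ze^{-i\xi},\qquad m:=\sigma\,\chi(2\omega^2-1).$$

The common equations are

$$\begin{aligned}
\dot r&=-s(r)+10^5\,\chi(-4y-1)\,r\ln(1+r^2),\\
\dot\omega&=s(r-\omega),\\
\dot\xi&=u,\\
\dot z&=-z+mv.
\end{aligned}\tag{3}$$

**Plant L** has one further state $\varphi\in\mathbb R$ and any disturbance bound $\delta\in(0,1/4]$. It is defined by

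$$v=e^{i\varphi},\qquad \dot\varphi=-s(\varphi)+100\,m\,(1+\omega^2+\varphi^2)(\theta\omega+d-\varphi). \tag{4}$$

This plant is affine in $(u,\theta,d)$.

**Plant N** has no disturbance. It is defined by

$$v=4e^{100i\omega}\,\chi\big(2\cos(100\omega-\theta\omega)\big). \tag{5}$$

In both cases the subsystems are smooth and time-invariant, $|v|\le4$, and mode $0$ does not involve $\theta$. The inclusion (2) is obtained by allowing $\sigma\in[0,1]$.

The equations resemble a phase-locked loop that receives a signal in bursts. In mode $1$, the filter $z$ is charged roughly in the direction $e^{i\theta\omega}$. The input turns the local phase $\xi$ at a limited rate. The state $r$ grows rapidly if $y\le-1/2$, that is, if the filter is charged and the local phase opposes it. The growth term vanishes if $y\ge-1/4$. Finally, $\omega$ follows $r$ at a bounded speed, so a large $r$ eventually makes the phase $\theta\omega$ very sensitive to $\theta$.

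**Lemma 1.** For either plant and any measurable input, the maximal solutions of (2) are complete and satisfy $\limsup_{t\to\infty}|z|\le4$. If $y\ge-1/4$ for all large $t$, then $r$, $\omega$, $z$, and $\varphi$ converge to zero.

*Proof.* The speeds of $\omega$ and $\xi$ are bounded, and $\frac{d}{dt}|z|\le-|z|+4$. The quantity $|\varphi|$ cannot increase while it exceeds $|\theta\omega|+\delta$. The state $r$ cannot escape in finite time because $\int_1^\infty dr/(r\ln(1+r^2))=\infty$.

If $y\ge-1/4$ eventually, then $\dot r=-s(r)$ eventually. Hence $r\to0$, and consequently $\omega\to0$. Thus $m=0$ for large $t$, after which $\dot z=-z$ and $\dot\varphi=-s(\varphi)$. ∎

Let $p:=\operatorname{Re}(ze^{-i\theta\omega})$. Since $|\theta\dot\omega|\le1/20$, every solution satisfies

$$\dot p\ge-p-\frac{|z|}{20}+g,\qquad g:=m\operatorname{Re}(ve^{-i\theta\omega}). \tag{6}$$

For Plant L, let $\ell:=\varphi-\theta\omega$ and $\lambda:=100(1+\omega^2+\varphi^2)$. Then

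$$g=m\cos\ell,\qquad \dot\ell=-m\lambda(\ell-d)+c,\qquad |c|\le1.05,\qquad \lambda\ge100+50\ell^2. \tag{7}$$

## V. Stabilization with a known parameter or with a relay

If $\theta$ is known, the local phase can follow $\theta\omega$ even while no signal is received.

**Proposition 1.** For either plant, the smooth feedback

$$u=k(x,\theta):=\theta\,s(r-\omega)-s(\xi-\theta\omega) \tag{8}$$

makes the origin globally asymptotically stable under arbitrary switching. There are a smooth function $V$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that

$$\alpha_1(|x|)\le V(x,\theta)\le\alpha_2(|x|),\qquad \frac{\partial V}{\partial x}\big(f_\sigma(x,\theta,d)+Bk(x,\theta)\big)\le-V(x,\theta) \tag{9}$$

for all $x$, all $\theta\in\Theta$, both modes, and all $|d|\le\delta$.

*Proof.* The error $\varepsilon:=\xi-\theta\omega$ satisfies $\dot\varepsilon=-s(\varepsilon)$, so $\varepsilon\to0$. It is first shown that $\liminf p\ge-1/5$.

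For Plant N, put $\beta:=100\omega-\theta\omega$. Then $g=4m\cos\beta\,\chi(2\cos\beta)\ge0$, and the claim follows from (6) and Lemma 1.

For Plant L, define $H(\ell):=0$ for $|\ell|\le1$ and $H(\ell):=(1-1/|\ell|)/30$ otherwise. When $|\ell|>1$, (7) gives

$$-\frac{d}{dt}H(\ell)\ge m\,\frac{50\ell^2}{30\ell^2}\cdot\frac34-\frac{1.05}{30}\ge m-0.035 .$$

At almost every time with $|\ell|\le1$, the derivative of $H(\ell)$ is zero and $g\ge0$. In both cases, $g-\frac{d}{dt}H(\ell)\ge-0.035$. Since $0\le H\le1/30$, (6) yields

$$\frac{d}{dt}(p-H)\ge-(p-H)-\frac1{30}-\frac{|z|}{20}-0.035 .$$

For this plant $\limsup|z|\le1$. Therefore $\liminf p\ge\liminf(p-H)\ge-0.12$, which proves the claim.

Since $y\ge p-|z||\varepsilon|$, it follows that $y\ge-1/4$ for all large $t$. Lemma 1 and $\varepsilon\to0$ then give $x\to0$.

Near the origin, the closed loop is the linear system

$$\dot r=-r,\quad\dot\omega=r-\omega,\quad\dot\varepsilon=-\varepsilon,\quad\dot z=-z,\quad\dot\varphi=-\varphi .$$

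Hence the origin is stable, uniformly in $\theta$. Append the equation $\dot\theta=0$ and apply Fact 1 to the set $\{0\}\times\Theta$, with flow set $\mathbb R^n\times\Theta$ and no jumps. This gives (9). ∎

If $\theta$ is unknown, the local phase can instead turn toward the direction of $z$ once a burst begins. A relay decides which way to turn. Let $q\in\{-1,1\}$ and $\eta\in(0,1/40]$, and consider the controller

$$\begin{aligned}
&u=600\,q\,\chi(-40y-1)-s(\xi),\\
&\dot q=0\ \text{ if } qh\ge-\eta,\qquad q^+=-q\ \text{ if } qh\le-\eta .
\end{aligned}\tag{10}$$

It uses neither $\theta$ nor $\sigma$, and it satisfies $|u|\le601$.

**Proposition 2.** For either plant with the controller (10), maximal solutions exist for all $t\ge0$ and have finitely many jumps on bounded intervals. There is $\beta_0\in\mathcal{KL}$ such that $|x(t)|\le\beta_0(|x(0)|,t)$ for all $\theta\in\Theta$ under arbitrary switching.

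*Proof.* Along a solution, $z$ is bounded and $h$ has bounded speed. Between consecutive jumps, $h$ must travel a distance of at least $2\eta$. Hence jumps do not accumulate, and Lemma 1 gives existence for all time.

Eventually $|z|\le5$ and $|\dot z|\le9$. Differentiation of $ze^{-i\xi}$ gives

$$\dot y=uh+\operatorname{Re}(\dot ze^{-i\xi}),\qquad \dot h=-uy+\operatorname{Im}(\dot ze^{-i\xi}).$$

If $y\le-1/20$, then $u=600q-s(\xi)$, and so

$$\dot y\ge600\,qh-14,\qquad q\dot h\ge-600\,y-14. \tag{11}$$

Let $Y:=y+qh$, which increases at jumps. Suppose that $Y\le-1/10$ during flow. Since $qh\ge-1/40$, it follows that $y\le-3/40$ and $qh-y=2qh-Y\ge1/20$. By (11), $\dot Y\ge30-28=2$. Therefore $Y\ge-1/10$ after a finite time.

From that time on, $y\le-1/5$ implies $qh\ge1/10$, and (11) gives $\dot y\ge46$. Jumps do not change $y$, so $y\ge-1/5$ for all large $t$.

By Lemma 1, $r$, $\omega$, $z$, and $\varphi$ converge to zero. Once $|z|\le1/40$, the input is $u=-s(\xi)$, so $\xi\to0$ as well. Near the origin there are no jumps, and the closed loop is a stable linear system that does not depend on $\theta$. Fact 1, applied to $\{0\}\times\Theta\times\{-1,1\}$ with $\dot\theta=0$, gives the estimate. ∎

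## VI. Switching times and loss of lock

The next lemma is the only point at which the absence of logic is used.

**Lemma 2.** Let $\mathcal O\subseteq\mathbb R^N$ be open. Let $G:\mathcal O\times[a_1,a_2+T]\rightrightarrows\mathbb R^N$ satisfy the hypotheses of Fact 2, with boundedness required only on compact sets. Let $X^0:[a_1,a_2]\to\mathcal O$ be continuous. Suppose that, for every $b\in[a_1,a_2]$, every maximal solution of $\dot X\in G(X,t)$ with $X(b)=X^0(b)$ is defined on $[b,b+T]$. Then the set of all resulting pairs $(b,X(b+T))$ is connected.

*Proof.* See the appendix. ∎

The following conventions are used in the rest of the paper.

- For Plant L, fix any $T\ge6$. A switching signal is *admissible* if its switches are at least $T$ apart.
- For Plant N, put $T:=6$ and $\delta:=1/4$, where $\delta$ is now only a numerical constant. Every signal with finitely many switches on bounded intervals is *admissible*.

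Fix a logic-free controller and an initial state $X_0\in\mathcal O$.

**Definition 2.** Let $J\subseteq\Theta$. A *$J$-history* consists of an initial segment of an admissible switching signal and a curve $X$ on the same interval, with $X(0)=X_0$. For every $\theta\in J$, the curve must be a closed-loop solution for this signal and for some disturbance bounded by $\delta$. The disturbance may depend on $\theta$.

The history is *terminal* if its domain is bounded and $X$ cannot be extended. It has *level $R$* if its domain is $[0,a]$ and

$$r(a)\ge R,\qquad 1\le\omega(a)\le R/8,\qquad |z(a)|\le4 .$$

For Plant L, a history of level $R$ must also end in mode $0$. △

Along a $J$-history, the controller cannot distinguish between the parameters in $J$. The next proposition shows that the level can be squared while an interval of parameters remains indistinguishable, unless that interval is centered in a short exceptional set.

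**Proposition 3.** Let $R\ge16T+8$, and let a $J$-history of level $R$ be given. There is an interval $E$ of length at most $33000\,T/R$ with the following property. For each $\theta'\in J\setminus E$, put

$$J':=\{\theta\in J\mid|\theta-\theta'|\le\delta/R\}.$$

Then the history extends to a $J'$-history that is either terminal or of level $R^2$. In the second case, the extension lasts at least $T$, and $r\ge3R/4$ throughout it.

*Proof.* Put $a_1:=a+T$, $a_2:=a_1+R/8$, and $\tau:=2\cdot10^{-5}$. Every extension considered below ends by the time $a_2+T+\tau\le a+R/4$.

Since $\dot r\ge-1$ for $r>0$ and $|\dot\omega|\le1$, any such extension satisfies $r\ge3R/4$ and $\omega\le3R/8$. Thus $r-\omega\ge1$, and regardless of the input,

$$\omega(t)=\omega(a)+t-a,\qquad m=\sigma,\qquad |z|\le4. \tag{12}$$

*Step 1: Waiting.* Extend the history in mode $0$, which does not involve $\theta$. If the chosen maximal solution is not defined at $a_2$, it gives a terminal history and the proof is complete. Otherwise, denote it by $X^0$ and its $\xi$-component by $\xi^0$. Define

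$$E:=\Big\{\theta'\in\mathbb R\ \Big|\ \big|\xi^0(a_2)-\xi^0(a_1)-\theta'R/8\big|\le2002\,T+2\pi\Big\}. \tag{13}$$

The length of $E$ is $16(2002T+2\pi)/R\le33000\,T/R$. Fix $\theta'\in J\setminus E$.

*Step 2: Bursts.* For Plant L, let $\sigma^*\equiv1$. For Plant N, let $\sigma^*(t)=1$ if

$$\cos\big((100-\theta')\omega(t)\big)\ge1/\sqrt2,$$

and $\sigma^*(t)=0$ otherwise, with $\omega(t)$ given by (12). For $b\in[a_1,a_2]$, a *burst at $b$* is a closed-loop solution on $[b,b+T]$ that starts at $X^0(b)$, with parameter $\theta'$, signal $\sigma^*$, and zero disturbance.

Every burst, and every initial segment of one, is also a solution for each $\theta\in J'$. Indeed, $|\theta-\theta'|\omega\le\delta$. For Plant L, the disturbance $d=(\theta'-\theta)\omega$ therefore respects its bound and reproduces the same equation (4). For Plant N, whenever $\sigma^*=1$, the angle $(100-\theta)\omega$ lies within $\pi/4+1/4<\pi/3$ of $2\pi\mathbb Z$. The factor $\chi$ in (5) then equals $1$ for both $\theta$ and $\theta'$.

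If some such solution ceases to exist by the time $b+T$, it gives a terminal $J'$-history. Assume from now on that this does not occur.

*Step 3: Every burst charges the filter.* Let $p$ and $g$ be defined as in (6), with parameter $\theta'$. It is claimed that

$$I:=\int_0^Te^{-t}g(b+T-t)\,dt\ge0.84. \tag{14}$$

For Plant L, (7) gives $\frac{d}{dt}|\ell|\le-50|\ell|^3$ whenever $|\ell|\ge1/2$. Hence $|\ell|\le1/2$ from the time $b+0.04$ onward, whatever its initial value. Thus $g\ge0.87$ on $[b+1,b+T]$, while $g\ge-1$ throughout. Therefore

$$I\ge0.87(1-e^{-5})-e^{-5}>0.84 .$$

For Plant N, $g=4\sigma^*\cos((100-\theta')\omega)$ is nonnegative and periodic. Its period is $P=2\pi/(100-\theta')<0.063$, and its mean is $2\sqrt2/\pi>0.9$. Summation over complete periods gives

$$I\ge0.9\sum_{k=1}^{\lfloor T/P\rfloor}Pe^{-kP}\ge0.9\,(e^{-P}-e^{-T})>0.84 .$$

This proves (14). Integration of (6), using $|z|\le4$, now gives

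$$p(b+T)\ge-4e^{-6}-0.2+0.84>0.6. \tag{15}$$

*Step 4: Some burst ends in opposite phase.* Let $\Phi$ be the set of the values

$$\xi(b+T)-\theta'\omega(b+T)$$

over all $b\in[a_1,a_2]$ and all bursts at $b$. The signal $\sigma^*$ does not depend on $b$, so all bursts solve one differential inclusion. By Lemma 2, $\Phi$ is an interval.

During a burst, $\xi-\theta'\omega$ changes by at most $1001\,T$. The values obtained from bursts at $a_1$ and at $a_2$ therefore differ by at least

$$\big|\xi^0(a_2)-\xi^0(a_1)-\theta'R/8\big|-2002\,T .$$

By (13), this exceeds $2\pi$. Hence $\Phi$ contains an odd multiple of $\pi$. Choose a burst that attains this value. By (15),

$$y(b+T)=-p(b+T)<-0.6 .$$

*Step 5: Growth.* Follow $X^0$ up to the time $b$, then follow the chosen burst, and then use mode $0$ for the time $\tau$. If the last segment ceases to exist, the resulting history is terminal.

Otherwise, $|\dot y|\le|\dot z|+|u||z|\le4004$ on the last segment, so $y\le-1/2$ there. By (3),

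$$\frac{d}{dt}\ln r\ge-\frac1r+2\cdot10^5\ln r\ge10^5\ln r .$$

Thus $\ln r$ is multiplied by at least $e^2>7$. At the final time,

$$r\ge(3R/4)^7\ge R^2,\qquad 1\le\omega\le3R/8\le R^2/8,\qquad |z|\le4 .$$

For Plant L, the extension stays in mode $0$ for at least $T$ and in mode $1$ for exactly $T$, and it ends in mode $0$. The switching signal is therefore admissible, and the result is a $J'$-history of level $R^2$. ∎

## VII. Necessity of logic

For a logic-free controller and $X_0\in\mathcal O$, let $\mathcal S(X_0)$ be the set of parameters for which boundedness is guaranteed. That is, $\theta\in\mathcal S(X_0)$ if, for every admissible switching signal and every measurable disturbance bounded by $\delta$, every maximal solution from $X_0$ is complete and has a bounded $x$-component. Neither convergence nor boundedness of the controller state is required.

Let $x_R$ be the plant state with $r=R$, $\omega=1$, and all other components zero.

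**Theorem 1.** The following statements hold for Plant L, with any $\delta\in(0,1/4]$ and any dwell time $T\ge6$, and for Plant N.

(a) If $\theta$ is known, the smooth feedback (8) makes the origin globally asymptotically stable under arbitrary switching, with a common strict Lyapunov function that is smooth in $(x,\theta)$.

(b) If $\theta$ is unknown, the relay controller (10) makes the origin globally asymptotically stable under arbitrary switching, uniformly in $\theta\in\Theta$.

(c) For every logic-free controller, every $R\ge16T+8$, and every initial state $X_0=[x_R;\zeta_0]\in\mathcal O$,

$$\mu^*\big(\mathcal S(X_0)\big)\le\frac{2\cdot10^4\,T}{\delta R}. \tag{16}$$

In particular, a logic-free controller guarantees boundedness from every initial plant state for at most a null set of parameters. This holds even if $\zeta_0$ is an arbitrary function of the initial plant state.

*Proof.* Statements (a) and (b) are Propositions 1 and 2.

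For (c), put $R_j:=R^{2^j}$. A finite family $\mathcal J_j$ of disjoint intervals is constructed for each $j\ge0$. Every $J\in\mathcal J_j$ has length at least $\delta/R_j$ and carries a $J$-history of level $R_j$. To begin, let $\mathcal J_0:=\{\Theta\}$, with the history that consists of the point $X_0$ in mode $0$.

Given $J\in\mathcal J_j$, let $E$ be the interval from Proposition 3. Partition $J$ into equal intervals with length between $\delta/(2R_j)$ and $\delta/R_j$, and discard those whose midpoints lie in $E$. The discarded part of $J$ has measure at most $K/R_j$, where $K:=33000\,T+1$.

For each remaining piece, apply Proposition 3 with $\theta'$ equal to its midpoint. If the extension is terminal, the piece is disjoint from $\mathcal S(X_0)$. Otherwise, place the piece in $\mathcal J_{j+1}$ with its extended history. Its length is at least $\delta/(2R_j)\ge\delta/R_{j+1}$, as required.

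Suppose that $\theta$ belongs to a member of $\mathcal J_j$ for every $j$. The corresponding histories extend one another, as do the disturbances associated with $\theta$. Each extension lasts at least $T$. Their union is therefore a complete solution for $\theta$ under an admissible switching signal. On the $j$th extension $r\ge3R_j/4$, so $r(t)\to\infty$ and $\theta\notin\mathcal S(X_0)$.

It follows that $\mathcal S(X_0)$ is contained in the union of the discarded pieces. For $j\ge1$, the family $\mathcal J_j$ has at most

$$\frac1{20}\cdot\frac{2R_{j-1}}{\delta}=\frac{R_{j-1}}{10\delta}$$

members. Since $R_j=R_{j-1}^2$, $\sum_{j\ge0}1/R_j\le2/R$, and $\delta\le1/4$,

$$\mu^*\big(\mathcal S(X_0)\big)\le\frac KR+\sum_{j\ge1}\frac{K}{10\,\delta R_{j-1}}\le\frac KR\Big(1+\frac1{5\delta}\Big)\le\frac{K}{2\delta R}.$$

This proves (16). A parameter for which boundedness is guaranteed from every initial plant state belongs to such a set for every large $R$. Letting $R\to\infty$ proves the last assertion. ∎

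The bound (16) does not depend on the order, the gains, or the regularity of the controller. If $R>4\cdot10^5\,T/\delta$, it is smaller than the length of $\Theta$. Hence no logic-free controller handles all of $\Theta$, even when it is designed for the single initial state $x_R$. Semiglobal designs are therefore excluded as well.

**Corollary 1.** For either plant, consider an adaptive law

$$u=\kappa_\sigma(x,\zeta,t),\qquad\dot\zeta=\gamma_\sigma(x,\zeta,t)$$

on $\mathbb R^n\times\mathbb R^\nu$. Suppose that it is measurable, locally bounded uniformly in $t$, and respects the input bound. Then, for almost every $\theta\in\Theta$, there is a disturbance bounded by $\delta$ for which the regularized closed-loop subsystems have no common non-strict Lyapunov function satisfying the global hypotheses of [1, Theorem 2]. This remains true after any $\theta$-dependent translation of $\zeta$.

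*Proof.* The global version of [1, Theorem 2] states that such a function makes all maximal generalized solutions of the switched system complete and bounded. If one existed for every disturbance, then $\theta$ would belong to $\mathcal S(X_0)$ for every $X_0$. Theorem 1(c) applies. ∎

## VIII. Comments on the class of controllers

The obstruction is not caused by a shortage of continuous memory.

**Corollary 2.** For either plant, consider a causal rule, independent of $\theta$, that produces an input with $|u|\le1000$ from the past of $(x,\sigma)$. Fix the initial state $x_R$, with $R\ge16T+8$. Suppose that the closed loop has a unique solution, defined on $\mathbb R_{\ge0}$, for every $\theta$, every admissible $\sigma$, and every disturbance. Suppose also that, for fixed $\theta$, $d$, and $t$, the state $x(t)$ depends continuously on $\sigma$ in the $L^1[0,t]$ norm. Then (16) holds.

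*Proof.* The rule sees only $(x,\sigma)$, so the histories constructed above remain closed-loop solutions for all the indicated parameters. In Step 4 of Proposition 3, the experiments for different $b$ differ only in their switching signals, which depend continuously on $b$ in $L^1$. Since $|\dot\xi|\le1000$, the map $b\mapsto\xi(b+T)-\theta'\omega(b+T)$ is continuous. Hence $\Phi$ is an interval, and the rest of the proof is unchanged. ∎

Corollary 2 covers controllers with delays or infinite-dimensional states whenever they are well posed in the stated sense.

*Remark 1.* The hysteresis width $\eta$ in (10) can be arbitrarily small. However, replacing the relay by $q=\operatorname{sgn}h$, interpreted in the sense of Filippov, gives a logic-free controller. So does replacing it by a bistable differential equation, however fast. Both replacements fail for almost every $\theta$. For locally Lipschitz controllers, solutions are unique, so the failure is not an artifact of regularization.

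*Remark 2.* Theorem 1(c) is a worst-case statement. The destabilizing switching times depend on the controller and on the parameter, and no claim is made about failure under randomly chosen switching times. Correspondingly, Theorem 1(b) relies on the standard hybrid model of a relay, in which the relay is never undecided.

## IX. Conclusion

For the two plants constructed here, smooth stabilizability for every known parameter and adaptive stabilizability with a single relay hold together. Nevertheless, no logic-free adaptive controller guarantees global boundedness on a parameter set of positive measure. Discrete memory can therefore be indispensable in adaptive control of switched systems, even for linearly parameterized plants with a small disturbance and slow, measured switching.

The proof uses the input bound. It also requires that a burst reveal the parameter only to finite accuracy, which is ensured by the disturbance in Plant L and by a locally constant nonlinearity in Plant N. The argument does not decide whether logic can be necessary for real-analytic plants with finitely many measured modes and no disturbance.

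## Appendix

*Proof of Lemma 2.* Choose compact sets $K_l\subset\operatorname{int}K_{l+1}$ that exhaust $\mathcal O$, with $X^0([a_1,a_2])\subset\operatorname{int}K_1$.

It is first shown that all the solutions in the statement lie in one compact subset of $\mathcal O$. Otherwise, there are times $b_k\to b$ and solutions $X_k$ on $[b_k,b_k+T]$ such that $X_k$ leaves $K_k$. For $l\le k$, let $t_{k,l}$ be the first time at which $X_k$ lies outside $\operatorname{int}K_l$. For fixed $l$, the restrictions of $X_k$ to $[b_k,t_{k,l}]$ are uniformly bounded and uniformly Lipschitz.

The Arzelà–Ascoli theorem, a diagonal argument, and the closure property in Fact 2 then give times $t_l\le b+T$ and a single solution $X$ with $X(b)=X^0(b)$ and $X(t_l)\notin\operatorname{int}K_l$ for every $l$. This solution has no continuous extension to $[b,b+T]$ with values in $\mathcal O$, which contradicts the hypothesis.

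Thus all the solutions lie in a compact set $K\subset\mathcal O$. The same limiting argument shows that the set $\mathcal R$ of pairs $(b,X(b+T))$ is compact.

Multiply $G$ by a continuous cutoff that equals $1$ near $K$ and has compact support in $\mathcal O$, and extend the product by zero. This does not change the solutions in question. By Fact 2, the fiber of $\mathcal R$ over each $b$ is nonempty and connected.

Suppose that $\mathcal R$ were the union of two disjoint nonempty compact sets. Each fiber would lie in one of them. Their projections would then be disjoint nonempty compact sets with union $[a_1,a_2]$, which is impossible. Hence $\mathcal R$ is connected. ∎
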